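\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Psat}{P_{\rm sat}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\title{K-SAT with almost adversarial negations on locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $K$-satisfiability for large $K$ when an adversary chooses the graph and almost all of the negations. Take any $K$-CNF formula on $N$ variables with girth at least $3\ln\ln N+10K$, and flip each literal independently with probability $\rho\le 1/2$. We prove that the result is satisfiable with high probability if every variable occurs in at most $K2^K\left(\ln2-12\ln K/(\rho K)\right)$ clauses. The constant $\ln 2$ is optimal. Thus, once $\rho\gg\ln K/K$, the worst such formula has asymptotically the threshold of random $K$-SAT. The same holds whenever the clauses are independent and the negations of each have min-entropy much larger than $\ln K$. If only a random fraction $\delta$ of the clauses receive new random negations, we prove that up to degree $c(\delta)K2^K$ all but $o(N)$ clauses can be satisfied with high probability, as the girth tends to infinity. The problem without any randomness remains open.
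\end{abstract}

\maketitle

A $K$-SAT formula consists of a graph, which records the $K$ variables in each of its $M$ clauses, and of a choice of negations. In random $K$-SAT both are uniformly random, and solutions disappear at a constraint density $M/N$ close to $2^K\ln2$. This corresponds to about $K2^K\ln 2$ occurrences of each variable. The threshold was located to leading order by the second moment method \cite{am,ap}, and then with increasing precision \cite{cp,dss}. Very recently it was shown to equal the survey propagation prediction \cite{mmz} for every $K\ge3$ \cite{av}. Regular formulas with balanced literals are treated in \cite{rars}, and biased negations in \cite{lm}. All these proofs average over the graph.

Sumedha, Krishnamurthy and Sahoo \cite{sks} fixed the graph to be a tree and computed the fraction of satisfiable realizations for several distributions of the negations. Their work raises two questions. How much does a tree-like local structure say about the satisfiability of a finite formula? And which way of choosing the negations is the hardest? Castellana and Zdeborov\'a \cite{cz} studied the second question on random graphs with the cavity method, and found that an adversary can do little better than balance the literals.

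Much less is known when the formula is prescribed. The local lemma \cite{el} guarantees satisfiability up to degree $(1+o(1))2^{K+1}/(eK)$, and this is sharp if short cycles are allowed \cite{gst}. For the related problem of two-colouring a hypergraph in which two edges share at most one vertex, local recolouring reaches a degree of order $2^K$ \cite{ks}, while the known obstructions have degree of order $K2^K$ \cite{kr}. Prescribed formulas with randomly flipped literals were introduced by Feige \cite{feige}. That line of work \cite{gkm} concerns refutation, at densities which grow with $N$.

In this paper we show that, for large $K$, the threshold of random $K$-SAT needs almost none of the randomness in its definition. The graph may be any graph of large girth, and each clause may be drawn from its own distribution, however biased. It is enough that the clauses are independent and that each carries a little more than $\ln K$ bits of randomness. The realization is then satisfiable up to degree $(1-o(1))K2^K\ln2$. So within this class, and to leading order in $K$, no graph and no distribution of negations is harder than the uniform one. We also show that the order $K2^K$ survives, up to $o(N)$ violated clauses, when $99\%$ of the clauses are left exactly as the adversary wrote them.

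The difficulty is that an adversary destroys the symmetry between assignments. Some assignments can violate a constant fraction of all clauses, and they make the normalized second moment diverge at degrees polynomial in $K$. We therefore hold one of the two replicas fixed and typical. The sum over the other replica is bounded by comparison with a random exploration of the graph. A field of strength $1/K$ on each variable compensates for unbalanced literals.

Section \ref{model} defines the model and states the results. Section \ref{fraction} proves a general lower bound on the fraction of satisfiable realizations. Sections \ref{biased} and \ref{almost} apply it to the two cases above. Section \ref{connection} relates the argument to the recursions on the tree.

\section{The model}
\label{model}

Let $H$ be a $K$-uniform hypergraph with $N$ vertices (the variables) and $M\ge1$ edges. Every variable lies in at most $r$ edges. The factor graph joins each edge to its $K$ variables. We say that $H$ has girth at least $g$ if the factor graph has no cycle of length less than $2g$.

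For an assignment $x\in\{\pm1\}^N$, let $x_e$ be its restriction to the edge $e$. A clause on $e$ is specified by the unique pattern $A_e\in\{\pm1\}^e$ which violates it. A \emph{realization} is a choice of $A_e$ for every edge, and it is satisfiable if some $x$ has $x_e\ne A_e$ for all $e$. Throughout, the patterns $A_e$ are independent, with arbitrary laws $\pi_e$. We write $\Psat$ for the probability that the realization is satisfiable.

\medskip\noindent{\bf Theorem 1.} {\it There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $0<\epsilon<\ln2$. Suppose that $H$ has girth at least $g$, and that
\begin{equation}
\pi_e(a)\le K^{-12/\epsilon}\quad\text{for all $e$ and $a$},\qquad r\le K2^K(\ln2-\epsilon).
\label{hyp1}
\end{equation}
Then $1-\Psat\le 3N\exp(-1.4^{g}/20^{K})$. In particular, $\Psat\to1$ as $N\to\infty$ if $g\ge3\ln\ln N+10K$.}
\medskip

The first condition in Eq.~(\ref{hyp1}) holds in each of the following cases.
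\begin{itemize}
\item Each literal is negated independently, with its own probability in $[\rho,1-\rho]$, where $\rho K\ge12\ln K/\epsilon$. This includes the biased $K$-SAT of \cite{sks}. It also includes any fixed formula, balanced or not, whose literals are flipped with probability $\rho$.
\item In each clause, $\lceil(12/\epsilon)\log_2K\rceil$ prescribed literals are negated by fair coins. All the others are fixed in advance.
\item Each clause is drawn uniformly from its own prescribed list of at least $K^{12/\epsilon}$ patterns.
\end{itemize}

For $0<\rho\le1/2$, let $r_*(K,\rho)$ be the largest integer $r$ with the following property. For every sequence of formulas with $N\to\infty$, degrees at most $r$ and girth at least $3\ln\ln N+10K$, flipping each literal independently with probability $\rho$ gives $\Psat\to1$.

\medskip\noindent{\bf Corollary 2.} {\it For $K\ge K_0$,
\[
\left\lfloor K2^K\Big(\ln2-\frac{12\ln K}{\rho K}\Big)\right\rfloor\le r_*(K,\rho)\le K2^K\ln2 .
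\]
Hence $r_*(K,\rho)\sim K2^K\ln2$ whenever $\rho K/\ln K\to\infty$.}
\medskip

The second theorem needs only that no clause is completely determined, up to a global change of sign.

\medskip\noindent{\bf Theorem 3.} {\it For every $0<\delta<1$ there are $c>0$ and $K_1$ such that the following holds for $K\ge K_1$. Suppose that $H$ has girth at least $g\ge10K$, and that
\[
\pi_e(a)+\pi_e(-a)\le1-\delta\quad\text{for all $e$ and $a$},\qquad r\le cK2^K .
\]
Let $X$ be the minimum, over assignments $x$, of the number of edges with $x_e=\pm A_e$. Then}
\[
\Psat\ge\Prob(X=0)\ge\exp\left(-3N\,2^{-0.9Kg}\right),\qquad \E X\le N\,2^{-0.4Kg}.
\]

For example, take any formula and redraw the negations of each clause uniformly with probability $2\delta\le1$. As $g\to\infty$, the fraction of satisfiable realizations is $e^{-o(N)}$, and with high probability all but $o(N)$ clauses can be satisfied.

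\section{The fraction of satisfiable realizations}
\label{fraction}

In this section $K$ exceeds an absolute constant, $r\le K2^K$, and $H$ has girth at least $g$. We fix a product probability measure $\nu=\prod_v\nu_v$ on assignments, with $\nu_v(\pm1)>0$, and put $\nu_*=\max_{v,\sigma}\nu_v(\sigma)$.

A nonempty set $S$ of edges is \emph{connected} if it spans a connected part of the factor graph. We write $V(S)$ for its set of variables. A variable is \emph{shared} in $S$ if it lies in at least two edges of $S$. We call $S$ \emph{$\ell$-closed} if each of its edges contains at least $\ell$ shared variables.

\subsection{Weights}

Let $\ell\in\{2,3\}$. \emph{Weights of order $\ell$} are functions $w_e(x,a)\ge0$ of two patterns on $e$ such that
\begin{equation}
w_e(a,a)=0,\qquad \sum_a\pi_e(a)w_e(x,a)=1,\qquad \E_{x\sim\nu}\big[w_e(x,a)\,\big|\,x_J\big]=1\quad(J\subset e,\ |J|<\ell).
\label{order}
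\end{equation}
Their kernel is
\[
k_e(x,y)=\sum_a\pi_e(a)w_e(x,a)w_e(y,a)-1 .
\]
Weights which balance single variables go back to Achlioptas and Peres \cite{ap}. Pairwise uniform laws on satisfying patterns, and the removal of clauses with few shared variables, are used for integrality gaps in \cite{bgmt}. Here we must also normalize against an arbitrary law $\pi_e$, and the next lemma does this.

\medskip\noindent{\bf Lemma 4.} {\it Let $\pi$ be a probability distribution on a finite set, with largest atom at most $\pi_*$. Let $\zeta(x,a)$ be a real function with $|\zeta|\le R$, where $\pi_*+4R\le1$. Put $\tau=(1-\pi_*-2R)^{-1}$. There is a function $w\ge0$ such that $w(a,a)=0$, $\sum_a\pi(a)w(x,a)=1$, and each $w(\cdot,a)-1$ is a linear combination of the functions $\mathbf 1_b-\zeta(\cdot,b)$. Its kernel satisfies
\begin{equation}
|k(x,y)|\le\tau^2\Big[\pi(x)\mathbf 1_{x=y}+2\big(\pi(x)+R\big)\big(\pi(y)+R\big)\Big].
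\label{kernel}
\end{equation}}

\noindent{\it Proof.} Consider the equations
\begin{equation}
t(a)=\frac{1-\sum_b\pi(b)t(b)\zeta(a,b)}{1-\pi(a)-\zeta(a,a)} .
\label{teq}
\end{equation}
The right side is a contraction in the maximum norm, so there is a solution $t$. It obeys $(1-\pi_*-R)\|t\|\le1+R\|t\|$, that is, $\|t\|\le\tau$. Since $\tau R\le1/2$, Eq.~(\ref{teq}) also gives $t>0$. Put
\[
u(x,a)=t(a)\big(\mathbf 1_{x=a}-\zeta(x,a)\big),\qquad \bar u(x)=\sum_b\pi(b)u(x,b),\qquad w(x,a)=1-u(x,a)+\bar u(x).
\]
Eq.~(\ref{teq}) says that $w(a,a)=0$. For $x\ne a$ we have $w(x,a)\ge1-2\tau R\ge0$. The normalization and the statement about linear combinations are immediate.

Finally, $k(x,y)$ is the covariance of $u(x,A)$ and $u(y,A)$ for $A\sim\pi$. We have $|\bar u(x)|\le\tau(\pi(x)+R)$ and
\[
|\E\, u(x,A)u(y,A)|\le\tau^2\big[\pi(x)\mathbf 1_{x=y}+R\pi(x)+R\pi(y)+R^2\big].
\]
These two bounds give Eq.~(\ref{kernel}).\qedbox

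\subsection{The second moment with one replica fixed}

Given weights of order $\ell$, define
\[
W(x)=\prod_e w_e(x_e,A_e),\qquad \Omega_x(S)=\E_{y\sim\nu}\prod_{e\in S}|k_e(x_e,y_e)| .
\]
An assignment with $W(x)>0$ is a solution. Truncating a second moment is a standard device (see, for instance, \cite{ap}). The point here is to truncate only one replica, so that the cancellations in the other remain exact.

\medskip\noindent{\bf Lemma 5.} {\it Let $T$ be a nonempty set of assignments. Suppose that $\sum_S\Omega_x(S)\le\omega$ for every $x\in T$, where the sum runs over connected $\ell$-closed sets. Then $\Prob(W(x)>0\text{ for some }x)\ge\nu(T)e^{-\omega}$.}

\medskip\noindent{\it Proof.} Put $Z=\sum_x\nu(x)W(x)$ and $Z_T=\sum_{x\in T}\nu(x)W(x)$. The clauses are independent, so $\E Z_T=\nu(T)$. Since $0\le Z_T\le Z$,
\begin{equation}
\E Z_T^2\le\E[Z_TZ]=\sum_{x\in T}\nu(x)G(x),\qquad G(x)=\E_{y\sim\nu}\prod_e\big(1+k_e(x_e,y_e)\big).
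\label{second}
\end{equation}
Expand the product as a sum over sets of edges. Each term factorizes over the connected components of the set.

By Eq.~(\ref{order}), $k_e(x_e,y_e)$ has conditional mean zero given any $\ell-1$ coordinates of $y_e$. If a component has an edge with fewer than $\ell$ shared variables, averaging over the other variables of that edge gives zero. So only $\ell$-closed components contribute, and
\[
G(x)\le\prod_S\big(1+\Omega_x(S)\big)\le e^\omega\qquad(x\in T).
\]
The Cauchy--Schwarz inequality gives $\Prob(Z_T>0)\ge(\E Z_T)^2/\E Z_T^2\ge\nu(T)e^{-\omega}$.\qedbox

\subsection{Summing over connected sets of clauses}

For $0\le j\le K-1$, let $\Gamma_e(x,j)$ be the largest value of $\sum_{y_J}|k_e(x_e,y)|$. The maximum is over sets $J\subset e$ of size $j$ and over the values of $y$ on $e\setminus J$.

Suppose that $0<\lambda\le1$ and that functions $\phi_{e,v}\ge0$ of the pattern on $e$ satisfy
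\begin{equation}
\lambda^j\,\Gamma_e(x,j)\le\sum_{v\in B}\phi_{e,v}(x_e)\qquad\text{whenever }\ \emptyset\ne B\subset e,\quad |e\setminus B|\le j\le K-1 .
\label{charge}
\end{equation}
The \emph{load} of a variable is $L_v(x)=\sum_{e\ni v}\phi_{e,v}(x_e)$. For a set $U$ of variables we write $L_U(x)=\sum_{v\in U}L_v(x)$.

The next lemma adapts the familiar way of counting lattice animals, in which the probabilities of all possible percolation clusters add up to at most one.

\medskip\noindent{\bf Lemma 6.} {\it For every assignment $x$ and every variable $o$,
\[
\sum_{S\ {\rm connected},\ o\in V(S)}\Omega_x(S)\,(\lambda/\nu_*)^{|V(S)|}\,e^{-L_{V(S)}(x)}\le2 .
\]}

\noindent{\it Proof.} Fix an order on the edges and a value $y_o$. We run a random exploration, in which at first only $o$ has been reached.

At each step take the first unexamined edge $e$ that contains a reached variable. Let $J$ be its set of unreached variables, and let $j=|J|\le K-1$. The values of $y$ on $e\setminus J$ are already known. Put
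\[
z_e=\lambda^j\sum_{y_J}|k_e(x_e,y_e)| .
\]
With probability $1/(1+z_e)$, reject $e$. For each choice of $y_J$, with probability $\lambda^j|k_e(x_e,y_e)|/(1+z_e)$, accept $e$ and reach the variables in $J$ with these values. Stop when no such edge is left.

Let $S$ be connected with $o\in V=V(S)$, and let $y\in\{\pm1\}^V$ extend $y_o$. Exactly one run accepts the set $S$ with the values $y$. It examines precisely the edges that meet $V$, and each variable of $V\setminus\{o\}$ is reached once. When $e$ is examined, $J$ contains $e\setminus V$. Hence Eq.~(\ref{charge}) gives $z_e\le\sum_{v\in e\cap V}\phi_{e,v}(x_e)$. The probability of this run is therefore
\[
\lambda^{|V|-1}\prod_{e\in S}|k_e(x_e,y_e)|\prod_{e\cap V\ne\emptyset}\frac1{1+z_e}\ \ge\ \lambda^{|V|}e^{-L_V(x)}\prod_{e\in S}|k_e(x_e,y_e)| .
\]
These probabilities sum to at most one for each of the two values of $y_o$. Since $\nu$ gives each $y\in\{\pm1\}^V$ probability at most $\nu_*^{|V|}$, the lemma follows.\qedbox

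\subsection{Typical assignments}

We use the Moore bound for irregular graphs \cite{ahl}: a graph with average degree at least $d\ge2$ and girth at least $2g$ has at least $2\sum_{i<g}(d-1)^i$ nodes. With $d=2.4$ it gives the following property.
\begin{quote}
(M) Every nonempty subgraph of the factor graph with fewer than $1.4^g$ nodes has fewer than $1.2$ links per node.
\end{quote}
Given a set $U$ of variables, call an edge which meets $U$ \emph{irregular} if it contains two variables of $U$, or if it shares a variable outside $U$ with another edge which meets $U$. The other edges which meet $U$ are \emph{regular}.

\medskip\noindent{\bf Lemma 7.} {\it (a) A nonempty $3$-closed set $S$ has $|V(S)|\ge1.4^g/4^K$.

(b) If $g\ge3$, a nonempty $2$-closed set $S$ has $|V(S)|\ge(K-1)g$.

(c) If $1\le|U|\le1.4^g/4^K$, there are fewer than $12|U|$ pairs $(v,e)$ with $v\in U\cap e$ and $e$ irregular.}

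\medskip\noindent{\it Proof.} (a) Let $Y$ be the set of shared variables. The subgraph on $S\cup Y$ has at least $\max(3|S|,2|Y|)\ge1.2(|S|+|Y|)$ links. By (M), $1.4^g\le|S|+|Y|\le(r+1)|V(S)|\le4^K|V(S)|$.

(b) The same subgraph now has minimum degree at least two, so it contains a cycle. Take a shortest one. It passes through $g'\ge g$ edges of $S$. These edges intersect only in the variables of the cycle, and only consecutively, since any other intersection would give a shorter cycle. They therefore contain $(K-1)g'$ variables.

(c) Let $I$ be the set of irregular edges. Let $Y$ be the set of variables outside $U$ which lie in at least two edges meeting $U$. Let $l$ be the number of links in the subgraph on $U\cup I\cup Y$. This subgraph has at most $(1+r+rK)|U|<1.4^g$ nodes, so
\[
l<1.2(|U|+|I|+|Y|).
\]
On the other hand $l\ge2|I|$ and $l\ge|I|+2|Y|$. Together these give $l\ge1.4|I|+1.2|Y|$, and hence $|I|<6|U|$. The bound $l\ge|I|+2|Y|$ then gives $|Y|<3|U|$. Thus $l<12|U|$.\qedbox

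\medskip
Two variables are adjacent if they lie in a common edge. A variable is adjacent to at most $D=r(K-1)$ others, and $e(D+1)\le e^K$ for large $K$.

\medskip\noindent{\bf Lemma 8.} {\it Suppose that $\phi_{e,v}\le b$, and that $\E_\nu[L_v\mid x_v]\le m$ for every $v$ and both values of $x_v$. Suppose that $m'>m>0$ and
\begin{equation}
m'\ln(m'/m)-m'+m\ge5Kb .
\label{chernoff}
\end{equation}
Let $n$ be an integer with $1\le n\le1.4^g/16^K$. There is a set $T$ of assignments with $\nu(T)\ge\exp(-Ne^{-n})$ such that
\begin{equation}
L_U(x)\le(m'+12b)|U|
\label{typical}
\end{equation}
for every $x\in T$ and every connected set $U$ of at least $n$ variables.}

\medskip\noindent{\it Proof.} Let $T$ be the set of assignments which satisfy Eq.~(\ref{typical}) for all connected $U$ with $n\le|U|\le(D+1)n$.

Every larger connected set can be partitioned into such sets. To see this, root a spanning tree of it. Repeatedly remove a minimal subtree of descendants which has at least $n$ vertices. Such a subtree has at most $1+D(n-1)$ vertices. When fewer than $n$ vertices remain, join them to the last piece removed. So Eq.~(\ref{typical}) holds on $T$ for all connected $U$ with $|U|\ge n$.

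Now fix a connected $U$ with $n\le|U|\le(D+1)n$, so that $|U|\le1.4^g/4^K$. By Lemma 7(c), the irregular edges contribute at most $12b|U|$ to $L_U$. Conditionally on $x_U$, the regular edges contribute independent terms in $[0,b]$, whose means sum to at most $m|U|$. By the Chernoff bound, Eq.~(\ref{typical}) fails for $U$ with probability at most
\[
\exp\Big(-\frac{|U|}{b}\big[m'\ln(m'/m)-m'+m\big]\Big)\le e^{-5K|U|}.
\]

We apply the general local lemma \cite{el,as} with the numbers $p_U=e^{-4K|U|}$. A variable lies in at most $(eD)^s\le e^{Ks}$ connected sets of size $s$. Hence $\sum_{U\ni v}p_U\le2e^{-3Kn}$. The failure event for $U$ depends only on $U$ and its neighbours, so it is independent of the events for all sets at distance more than two from $U$. At most $e^{2K}|U|$ variables lie within distance two of $U$. The product of $1-p_{U'}$ over the sets $U'$ which contain one of them is therefore at least
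\[
\exp\big(-4e^{2K}e^{-3Kn}|U|\big)\ge e^{-K|U|}.
\]
So each failure probability is at most $p_U$ times this product, as the local lemma requires. It gives
\[
\nu(T)\ge\prod_U(1-p_U)\ge\exp(-4Ne^{-3Kn})\ge\exp(-Ne^{-n}).
\]
\qedbox

\medskip
The lemmas combine into a criterion which involves only one variable and its clauses at a time.

\medskip\noindent{\bf Proposition 9.} {\it Take weights of order $\ell$, and suppose that Eq.~(\ref{charge}) and the hypotheses of Lemma 8 hold. Suppose that every nonempty $\ell$-closed set has at least $n$ variables, and that $0<\gamma\le1$ satisfies
\begin{equation}
\gamma\le\ln(\lambda/\nu_*)-m'-12b .
\label{gamma}
\end{equation}
Then $\Prob(W(x)>0\text{ for some }x)\ge\exp(-3Ne^{-\gamma n})$.}

\medskip\noindent{\it Proof.} Let $x$ belong to the set $T$ of Lemma 8, and let $S$ be connected and $\ell$-closed. By Eqs.~(\ref{typical}) and (\ref{gamma}),
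\[
(\lambda/\nu_*)^{|V(S)|}e^{-L_{V(S)}(x)}\ge e^{\gamma|V(S)|}\ge e^{\gamma n}.
\]
Summing Lemma 6 over $o$ gives $\sum_S\Omega_x(S)\le2Ne^{-\gamma n}$. Now apply Lemma 5.\qedbox

\medskip
Both applications use the elementary inequality
\begin{equation}
\frac{i}{i+4j}\ge\exp\Big(-\frac{2j\ln(4K)}{K}\Big),\qquad i\ge1,\quad j\ge0,\quad i+j=K,
\label{elem}
\end{equation}
valid for large $K$. Indeed, $\ln(1+4j/i)$ is at most $8j/K$ when $j\le K/2$, and at most $\ln(4K)$ otherwise.

\section{Arbitrarily biased K-SAT}
\label{biased}

\subsection{Proof of Theorem 1}

Put $\pi_*=K^{-12/\epsilon}$. Some pattern has probability at least $2^{-K}$, and $\epsilon<\ln2$. Therefore
\begin{equation}
2^{-K}\le\pi_*\le K^{-17},\qquad \epsilon\ge\frac{12\ln K}{K\ln2}.
\label{range}
\end{equation}
All implied constants below are absolute.

\subsubsection{Balancing the literals with a weak field}

Let $d_v(\sigma)=\sum_{e\ni v}\Prob(A_e(v)=\sigma)$. This is the expected number of literals made false by setting $x_v=\sigma$, and $d_v(1)+d_v(-1)\le r$. Under the uniform measure, one value of $v$ could carry twice the average load. This would cost a factor of two in the threshold. We remove it by biasing $\nu$. (A bias of order $1/K$, in the opposite direction, is used with the local lemma in \cite{gst}.)

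Let $h_v(\sigma)$ be $\sqrt{d_v(-\sigma)/d_v(\sigma)}$, truncated to the interval $[1/2,2]$. For an isolated variable put $h_v=1$. Then
\begin{equation}
h_v(1)h_v(-1)=1,\qquad h_v(\sigma)d_v(\sigma)\le r/2 .
\label{field}
\end{equation}
Without truncation, the inequality is that of the arithmetic and geometric means. With truncation, say $d_v(\sigma)>4d_v(-\sigma)$, the two products are at most $r/2$ and $2r/5$.

Define
\[
\nu_v(\sigma)=\frac{h_v(\sigma)^{1/K}}{h_v(1)^{1/K}+h_v(-1)^{1/K}},\qquad
s_{e,v}(a)=\frac{h_v(a_v)}{\sum_{v'\in e}h_{v'}(a_{v'})} .
\]
The denominator of $\nu_v$ is at least $2$. So $\nu_v(\sigma)\le h_v(\sigma)^{1/K}/2$, and in particular $\nu_*\le2^{1/K}/2$ and $\nu_v(\sigma)=1/2+O(1/K)$. Write $\nu(a)$ for the probability that $x_e=a$. Then
\[
\nu(a)\le2^{-K}\prod_{v\in e}h_v(a_v)^{1/K}\le\frac{2^{-K}}{K}\sum_{v\in e}h_v(a_v),
\]
and hence $\nu(a)s_{e,v}(a)\le2^{-K}h_v(a_v)/K$. With Eqs.~(\ref{field}) and (\ref{hyp1}) this gives, for both values of $\sigma$,
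\begin{equation}
\E_\nu\Big[\sum_{e\ni v}\pi_e(x_e)s_{e,v}(x_e)\,\Big|\,x_v=\sigma\Big]\le\frac{2^{-K}h_v(\sigma)d_v(\sigma)}{K\nu_v(\sigma)}\le\ln2-\epsilon+O(1/K).
\label{mean}
\end{equation}

\subsubsection{The weights}

Let $\chi_v$ be $x_v$ normalized to have mean zero and variance one under $\nu_v$, so that $|\chi_v|\le2^{1/K}$. Write $\chi_J=\prod_{v\in J}\chi_v$, and put
\[
\zeta(x,a)=\nu(a)\sum_{J\subset e,\ |J|\le2}\chi_J(x)\chi_J(a).
\]
This is the orthogonal projection of $\mathbf 1_a$, in $L^2(\nu)$, on the span of the functions of at most two coordinates. Since $\nu(a)\le2^{1-K}$, we have $|\zeta|\le R=2K^22^{-K}$ for large $K$. Lemma 4, applied on each edge, gives weights of order $3$, with $\tau=1+O(K^{-17})$.

Put $\mu_j=\min(1,2^j\pi_*)$. Any $2^j$ patterns have total $\pi_e$-probability at most $\mu_j$. By Eq.~(\ref{range}), also $2^jR\le2K^2\mu_j$ for $j\le K$. Summing Eq.~(\ref{kernel}) over $2^j$ values of $y$ gives
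\begin{equation}
\Gamma_e(x,j)\le\tau^2\Big[\pi_e(x_e)+6K^2\big(\pi_e(x_e)+R\big)\mu_j\Big].
\label{row}
\end{equation}

\subsubsection{The criterion}

Take $\lambda=2^{-\epsilon/2}$. Since $\mu_j\le(2^j\pi_*)^{\epsilon/2}$,
\begin{equation}
\lambda^j\mu_j\le\pi_*^{\epsilon/2}=K^{-6}.
\label{entropy}
\end{equation}
This is the step which dictates how much randomness each clause must have.

For a nonempty $B\subset e$ with $|B|=i$, write $s(B)=\sum_{v\in B}s_{e,v}(x_e)$. As $h_v\in[1/2,2]$,
\[
s(B)\ge\frac{i}{i+4(K-i)}\ge\frac1{4K}.
\]
By Eq.~(\ref{range}), $\ln(1/\lambda)\ge6\ln K/K\ge2\ln(4K)/K$. So Eq.~(\ref{elem}) gives $\lambda^j\le s(B)$ whenever $j\ge K-i$. Combining this with Eqs.~(\ref{row}) and (\ref{entropy}),
\[
\lambda^j\Gamma_e(x,j)\le\tau^2\Big[(1+24K^{-3})\,\pi_e(x_e)s(B)+12K^{-2}2^{-K}\Big].
\]
Thus Eq.~(\ref{charge}) holds with
\[
\phi_{e,v}(a)=(1+1/K)\,\pi_e(a)s_{e,v}(a)+13K^{-2}2^{-K}.
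\]

These functions are at most $b=K^{-16}$. By Eq.~(\ref{mean}) and $r\le K2^K$, we may take $m=\ln2-\epsilon+C/K$ with an absolute constant $C>0$. Put $m'=m+\epsilon/10<1$. The left side of Eq.~(\ref{chernoff}) is at least $(m'-m)^2/(2m')\ge\epsilon^2/200$, which exceeds $5Kb$. Finally,
\[
\ln(\lambda/\nu_*)-m'-12b\ge\Big(\frac9{10}-\frac{\ln2}2\Big)\epsilon-O(1/K)\ge\frac1K ,
\]
by Eq.~(\ref{range}). So Eq.~(\ref{gamma}) holds with $\gamma=1/K$.

If $1.4^g\le20^K$, the bound in the theorem exceeds one and there is nothing to prove. Otherwise take $n=\lfloor1.4^g/16^K\rfloor$, so that $n/K\ge1.4^g/20^K$ for large $K$. By Lemma 7(a), every nonempty $3$-closed set has at least $n$ variables. Proposition 9 gives
\[
1-\Psat\le3Ne^{-n/K}\le3N\exp(-1.4^g/20^K).
\]
If $g\ge3\ln\ln N+10K$, then $1.4^g/20^K\ge(\ln N)^{1.009}$, and the right side tends to zero.\qedbox

\subsection{Comparison with results on random graphs}

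\noindent{\it Proof of Corollary 2.} After the flips, each pattern has probability at most $(1-\rho)^K\le e^{-\rho K}$. The lower bound is Theorem 1 with $\epsilon=12\ln K/(\rho K)$, and it is trivial if $\epsilon\ge\ln2$.

For the upper bound, fix $r>K2^K\ln2$. There are arbitrarily large $r$-regular $K$-uniform hypergraphs with girth of order $\ln N$ \cite{ell}. On such a hypergraph, choose the initial negations uniformly. They are still uniform after the flips, so the expected number of solutions is
\[
2^N(1-2^{-K})^{rN/K}\le\exp\Big(-N\Big[\frac{r}{K2^K}-\ln2\Big]\Big).
\]
For some initial formula, $\Psat$ is at most this exponentially small number.\qedbox

\medskip
The same first moment bound holds on every regular hypergraph. So on regular hypergraphs of large girth, uniform negations are the hardest, to leading order in $K$, among all independent laws of min-entropy much larger than $\ln K$. Table \ref{tab} compares this with earlier results.

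\begin{table}[h]
\caption{Degree up to which solutions are guaranteed, for large $K$. In the random case the entry is the average degree. The last three rows hold with high probability.}
\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline Graph & Negations & Degree \\
\hline arbitrary & arbitrary & $\sim2^{K+1}/(eK)$, sharp \cite{gst} \\
\hline girth $\ge3$ & two-colouring & order $2^K$ \cite{ks} \\
\hline random & uniform & $\sim K2^K\ln2$, sharp \cite{ap} \\
\hline large girth & entropy $\gg\ln K$ per clause & $\sim K2^K\ln2$, sharp (Theorem 1) \\
\hline large girth & a fraction $\delta$ of clauses redrawn & $c(\delta)K2^K$, up to $o(N)$ clauses (Theorem 3) \\
\hline
\end{tabular}
\end{table}

Some condition on cycles is necessary. Take many disjoint copies of an unsatisfiable formula of \cite{gst}, whose degree is of order $2^K/K$. With high probability one of the copies receives no flips. The proof of Theorem 1, however, uses the girth only through property (M). It therefore also applies to graphs with a few short cycles, with $1.4^g$ replaced by any number for which (M) holds.

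\section{Almost deterministic K-SAT}
\label{almost}

\subsection{Proof of Theorem 3}

When a clause takes one pattern with probability close to one, Eq.~(\ref{entropy}) fails. The factors of $K^2$ in Eq.~(\ref{row}), which come from the correction $\zeta$, can then no longer be absorbed. We use instead weights which are symmetric under $x\to-x$, as in \cite{am}. These have order $2$ only, but need a much smaller correction.

Let $\nu$ be uniform, so that $\nu_*=1/2$. Put $\bar\pi_e(a)=\pi_e(a)+\pi_e(-a)$. Apply Lemma 4 on the set of pairs $\{a,-a\}$, with the law $\bar\pi_e$, with $\pi_*=1-\delta$, and with $\zeta$ equal to the constant $R=2^{1-K}$. For large $K$ we have $\tau\le2/\delta$.

The function $\mathbf 1_{\{a,-a\}}-R$ is even and has mean zero. It therefore has conditional mean zero given any one coordinate. So we obtain weights of order $2$, which vanish when $x_e=\pm A_e$.

Once one coordinate of $y$ is fixed, each pair $\{y,-y\}$ is represented exactly once. The sum of $\bar\pi_e(y)+R$ over all pairs is $2$. Hence Eq.~(\ref{kernel}) gives, for all $j\le K-1$,
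\[
\Gamma_e(x,j)\le\beta\big(\bar\pi_e(x_e)+R\big),\qquad \beta=20/\delta^2 .
\]
Take $\lambda=0.98$. For large $K$, Eq.~(\ref{elem}) gives $\lambda^j\le|B|/K$ whenever $j\ge K-|B|$. So Eq.~(\ref{charge}) holds with
\[
\phi_{e,v}(a)=\frac\beta K\big(\bar\pi_e(a)+R\big)\le b=\frac{2\beta}K .
\]
Since $\E_\nu[\bar\pi_e(x_e)\mid x_v]=R$, we may take $m=4\beta c$.

Put $m'=0.02$, and choose $c\le1/2$ so small that $m<m'$ and
\[
0.02\Big(\ln\frac{0.005}{\beta c}-1\Big)\ge10\beta .
\]
Then Eq.~(\ref{chernoff}) holds. For $K$ large in terms of $\delta$, Eq.~(\ref{gamma}) holds with $\gamma=0.64$, because $\ln1.96-0.02>0.65$.

Take $n=(K-1)g$. For large $K$ and $g\ge10K$ we have $n\le1.4^g/16^K$ and $\gamma n\ge0.9Kg\ln2$. Lemma 7(b) and Proposition 9 now give
\[
\Prob(X=0)\ge\exp\left(-3N2^{-0.9Kg}\right).
\]

Changing one clause changes $X$ by at most one. The bounded differences inequality \cite{mcd} therefore gives $\Prob(X=0)\le\exp(-2(\E X)^2/M)$. Since $M\le2^{K-1}N$, we conclude that
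\[
(\E X)^2\le\tfrac32MN\,2^{-0.9Kg}\le N^2\,2^{K-0.9Kg}\le N^2\,2^{-0.8Kg}.
\]
\qedbox

\subsection{Comparison with hypergraph colouring}

Apply Theorem 3 to the formula without negations, redrawing each clause with probability $2\delta$. It shows the following. Take any $K$-uniform hypergraph with degree at most $cK2^K$ and girth tending to infinity, and delete each edge with probability $2\delta$. With high probability, what remains has a two-colouring with only $o(N)$ monochromatic edges. This degree is larger by a factor of order $K$ than the one in \cite{ks}, at the price of the random deletion, the larger girth and the $o(N)$ exceptions.

The statement is in the spirit of the spread lemma, which also has a second moment proof \cite{mnsz}. It asks for an assignment whose violated clauses all lie in a random set of density $2\delta$. The general form of that lemma loses a logarithm of the number of violated clauses, which here would grow with $N$.

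\section{Connection with Survey Propagation and Reconstruction}
\label{connection}

The recursions of \cite{sks} ask whether a realization on a tree is solvable when the boundary is frozen. As observed there, their threshold is close to the first non-trivial fixed point of survey propagation. For uniform negations that fixed point appears at a degree of order $2^K\ln K$ \cite{mmz}. On random formulas, low-degree algorithms fail beyond the same order \cite{bh}. Our theorems hold up to a degree larger by a factor of order $K/\ln K$, and the proof gives no way of finding a solution.

The tree enters our argument differently. A tree has no closed sets of edges, so there the weighted count $Z$ equals one for every realization. On a finite graph, $Z$ can differ from one only through closed sets, and the girth makes these large. Lemma 6 shows that large sets are negligible as long as the load of a variable, about $r/(K2^K)$, is below its entropy $\ln2$. This comparison of load and entropy is what the recursion with a frozen boundary leaves out.

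The weights also define a broadcast process. Draw $x$ from $\nu$, and then draw each clause independently from the law $\pi_e(a)w_e(x_e,a)$. The resulting realization is satisfied by $x$, and its density with respect to the original law is $Z$.

In the setting of Theorem 1, let $\eta=3N\exp(-1.4^g/20^K)\le1$. The proof gives $\nu(T)\ge1-\eta$, and $G\le e^\eta\le1+2\eta$ on $T$. By Eq.~(\ref{second}), $\E(Z_T-1)^2\le3\eta$. Also $\E(Z-Z_T)\le\eta$. The two laws are therefore within total variation distance $(\sqrt{3\eta}+\eta)/2$. So a solution can be planted quietly, in the sense of \cite{kz}, in every ensemble covered by Theorem 1 for which $\eta\to0$.

In conclusion, for large $K$ a large girth and a small amount of independent noise are enough to guarantee satisfiability up to the threshold of random $K$-SAT, to leading order. Several things are not proved here. The constants $K_0$ and $K_1$ are not estimated, so we say nothing about $K=3$ or $4$. The exactly balanced ensemble has dependent clauses, and is covered only after independent noise is added. Theorem 3 gives neither the sharp constant nor, for slowly growing girth, exact satisfiability with high probability.

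The main open question is whether the noise can be removed altogether: is every $K$-CNF formula of sufficiently large girth and degree at most $(1-o(1))K2^K\ln2$ satisfiable? By Theorem 1, a counterexample with girth at least $3\ln\ln N+10K$ would have to be fragile. Flipping a vanishing fraction of its literals at random would make it satisfiable.

\end{document}
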